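# COMPOSED TASK LOCKS: A SHARP LIMIT ON THE GROWTH OF DIRECTIONAL COVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A task lock replaces the law of one functional of a predictive density and keeps the conditional law of everything else. Locks along different directions can be composed. With enough directions, composed corrections approximate every target of finite relative entropy. This suggests admitting more directions over time and always locking the one that improves the log score most.

We determine how fast directions may be admitted. Suppose at most $m_k$ are available at step $k$. Greedy locking is guaranteed to reach the best composed log score if and only if $\sum_k 1/(k\sqrt{m_k})=\infty$. Coverage of order $(\log k)^2$ is safe. Coverage of order $(\log k)^{2+\varepsilon}$ is not.

The failure needs neither sampling error nor misspecification. It occurs in the plane, from a standard Gaussian, for a smooth target that is an exact correction along the first three directions. Those three directions alone would give convergence. With at most $m$ tasks, the worst-case time to halve the error is $\exp(\Theta(\sqrt m))$.

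## 1 Introduction

A correction along one direction leaves most of a density untouched. Anonymous (2027) quantifies this for residual densities with a locked task marginal. All candidates built along one direction share a symmetry, and no mixture of them can represent a target that breaks it. That paper also finds that composed corrections can help, and that broader directional coverage can hurt. It explains the second effect by the division of prior mass and labels among more candidates.

That explanation suggests that coverage is free once labels are unlimited. We test this in the most favorable setting. Every one-directional marginal of the target is known exactly. Corrections are unrestricted and may be composed indefinitely. At each step we apply the best available correction, and no direction is ever withdrawn.

Coverage is still not free. Each greedy step lowers the risk, and each new direction enlarges the class that can be represented. Yet a supply of new directions can keep the risk above its optimum forever. For squared loss this cannot happen: projection pursuit regression converges with no restriction on the number of directions (Jones, 1987).

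Our main contribution is a necessary and sufficient condition on the growth of coverage. Sufficiency holds on every measurable space under finite relative entropy alone. Necessity already holds for linear tasks in the plane with a Gaussian start. The same arguments give matching bounds, up to the constant in the exponent, for a bounded number of tasks. All proofs are in the appendix.

## 2 A task lock and a composed correction

Let $P$ be a target law and $Q_0$ a reference law with $\mathrm{KL}(P\|Q_0)<\infty$. A *task* $v$ is a measurable map $\pi_v$. Write $Q_v$ for the law of $\pi_v$ under $Q$, and $Q\psi$ for $\int\psi\,dQ$. The *discrepancy* and the *lock* of $v$ are

$$d_v(Q)=\mathrm{KL}(P_v\|Q_v),\qquad \mathcal L_vQ=\frac{dP_v}{dQ_v}(\pi_v)\,Q .$$

The chain rule gives

$$\mathrm{KL}(P\|\mathcal L_vQ)=\mathrm{KL}(P\|Q)-d_v(Q). \tag{1}$$

A *composed correction* is a probability measure $Q^\psi=e^\psi Q_0$, where $\psi=\sum_v\psi_v(\pi_v)$ is a finite sum of bounded task functions. Its size is $B=\sum_v\|\psi_v\|_\infty$.

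Conditional adaptation is a special case. Let $Z$ be the designated coordinate and $U\in\mathbb R^d$ the leftover residual. Take $Q_0=P_Z\,h_{\rm ref}(u\mid z)$ and $\pi_v=(Z,v^\top U)$. Every lock then changes only the conditional density $H(u\mid z)$, so the result can be combined with any supplied density for $Z$. The quantity $\mathrm{KL}(P\|Q)$ is the conditional risk $\mathbb E_Z\mathrm{KL}(P_{U|Z}\|H)$.

## 3 Greedy adaptation with growing coverage

Let $\mathcal A_0\subseteq\mathcal A_1\subseteq\cdots$ be nonempty finite sets of tasks. A *run* chooses $v_k\in\mathcal A_k$ and sets $Q_{k+1}=\mathcal L_{v_k}Q_k$. It is *greedy* if $v_k$ maximizes $d_v(Q_k)$ over $\mathcal A_k$. Write

$$D_k=\mathrm{KL}(P\|Q_k),\qquad \delta_k=d_{v_k}(Q_k),\qquad \Sigma_k=\sum_{v\in\mathcal A_k}d_v(Q_k).$$

We call $\delta_k$ the *gain*. By (1), $D_{k+1}=D_k-\delta_k$. The benchmark $D_*$ is the infimum of $\mathrm{KL}(P\|Q^\psi)$ over composed corrections using tasks in $\bigcup_k\mathcal A_k$.

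**Proposition 1** (No representation barrier)**.** *Every run has $D_k\ge D_*$. For the tasks $v^\top U$ on $\mathbb R^d$, or $(Z,v^\top U)$ on $\mathbb R^{1+d}$, with $v$ ranging over a dense set of directions, $D_*=0$.*

This standard fact is proved in Appendix A.1. Composition removes the symmetry barrier. It remains to decide whether the run reaches $D_*$.

## 4 Convergence and its limits

### 4.1 The coverage threshold

**Theorem 1** (Sharp growth condition)**.** *Let $(m_k)$ be a nondecreasing sequence of positive integers, and consider the condition*

$$\sum_{k\ge1}\frac1{k\sqrt{m_k}}=\infty. \tag{2}$$

*(i) Suppose (2) holds. On any measurable space, every greedy run with $D_0<\infty$ and $|\mathcal A_k|\le m_k$ satisfies $D_k\to D_*$. The same holds almost surely if $v_k$ is drawn uniformly from $\mathcal A_k$.*

*(ii) Suppose (2) fails. Let $g$ be the standard Gaussian density on $\mathbb R^2$. There is a Schwartz probability density*

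$$f(x)=g(x)\,h_1(x_1)\,h_2(x_2)\,h_3(x_1+x_2) \tag{3}$$

*with the following property. For any fixed deterministic rule for breaking ties, there are nested sets of linear tasks with $|\mathcal A_k|\le m_k$, whose first three members are $x_1$, $x_2$ and $x_1+x_2$, such that the greedy run from $g$ toward $f$ has*

$$D_0<\infty,\qquad D_*=0,\qquad \inf_kD_k>0 .$$

Thus $m_k\asymp(\log k\,\log\log k)^2$ is safe, and $m_k\asymp(\log k)^2(\log\log k)^{2+\varepsilon}$ is not. With dense directions, part (i) recovers every target of finite risk, including in the conditional setting of Section 2. Part (ii) extends to that setting, and to higher dimensions, by adding independent Gaussian coordinates.

By part (i), the run in part (ii) would converge if admission stopped after three directions. The later directions cause the failure. Moreover, searching for the best direction tolerates no faster growth than choosing one at random.

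### 4.2 An oracle inequality for every order

**Theorem 2** (Oracle inequality)**.** *For every run, and every composed correction of size $B$ using tasks in $\mathcal A_k$,*

$$D_k-\mathrm{KL}(P\|Q^\psi)\le4\sqrt{\Sigma_k}\,\Big(1+B+\sum_{i<k}\sqrt{\delta_i}\Big). \tag{4}$$

No bound on the lock multipliers is assumed. The Hilbert-space analogue of (4) involves the largest discrepancy. Here it involves their sum. That difference produces the factor $\sqrt{m_k}$, and Theorem 1(ii) shows that it is real.

### 4.3 What a bounded number of tasks costs

**Theorem 3** (Halving time)**.** *Suppose $|\mathcal A_k|\le m$ for all $k$, and $P\ne Q_0$ is a composed correction of size $B$ using tasks in $\mathcal A_0$. Let $N$ be the first step at which a greedy run has $D_N<D_0/2$. Then*

$$N\le1+4\sqrt m\,e^{8\sqrt m}\,(1+B)^2/D_0 .$$

*For all large $m$ there is such a run on a countable space with $D_0\ge1$, $B\le m^8$ and $N\ge e^{c\sqrt m}$, where $c>0$ is absolute.*

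## 5 A controlled failure

This section explains the construction. Appendices A.4–A.7 prove its properties.

A point with target mass $p$ and predicted mass $pe^{-1/p}$ contributes about one nat. Call it a *hole*. Three nearly compatible locks, used repeatedly, fill the hole while digging another with half the mass and twice the depth. If the locks disagree by a relative amount $\epsilon$, this takes about $1/(\epsilon p)$ steps of gain $\epsilon^2p$. Only about $\epsilon$ nats are recovered. The rest moves to the new hole.

The tasks that dug the new hole remain available, and they would refill it. They are neutralized by surplus predicted mass placed in the same cells. Creating that surplus takes further tasks, which can later see it. If it is divided among $n$ tasks, each sees only $p/n$. The greedy rule ignores them when $\epsilon^2$ is a large multiple of $1/n$.

Stage $s$ therefore recovers about $n_s^{-1/2}$ nats and lasts at least about $2^s$ steps. The $n_s$ tasks can be reused in later stages. Some error survives if $\sum_sn_s^{-1/2}$ is small, and this is the dyadic form of the failure of (2).

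## 6 Related work

**Task-locked adaptation.** Anonymous (2027) supplies the setting, the symmetry barrier and the question of directional coverage. Its cost of coverage is statistical and concerns mixtures. Ours concerns compositions and persists with exact marginals.

**Projection pursuit.** For linear tasks, greedy locking is the density approximation procedure of Friedman et al. (1984) and Huber (1985), restricted to growing sets of directions. Huber shows weak convergence when all directions are searched. Touboul (2010) studies a related procedure under regularity hypotheses.

**Proportional fitting.** For a fixed family, repeated locking is iterative proportional fitting (Csiszár, 1975). Convergence on general spaces has been studied under integrability, boundedness or entropy-consistency conditions (Rüschendorf, 1995; Nutz & Wiesel, 2022; Eckstein & Lakhal, 2025; Jiang et al., 2026). Kostic et al. (2021) treat greedy orders on finite arrays. These works hold the family fixed. We know of no earlier threshold for a growing family. The trimming in Appendix A.2 adapts the rounding idea of Altschuler et al. (2017).

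**Greedy approximation.** Comparing the current discrepancy with the sum of past step sizes is the idea of Jones (1987). The recursion behind the upper bound in Theorem 3 follows DeVore & Temlyakov (1996). In Hilbert space, a greedy algorithm that achieves only a fraction $t_k$ of the best correlation converges when $\sum t_k/k=\infty$ (Temlyakov, 2000). For monotone $t_k$ this is necessary (Livshitz & Temlyakov, 2001). Condition (2) is that series with $t_k=m_k^{-1/2}$. We borrow the summation argument and the plan of moving a residual at summable cost. In their setting the loss comes from inexact selection. Our selection is exact, and the loss comes from the log score.

## 7 Conclusion

Composition removes the representation barrier of a single direction. Directions must nevertheless be admitted slowly relative to the number of locks, and (2) is the exact requirement.

The results concern population marginals and worst-case targets. They give no finite-label rate. The lower bounds choose the admission times adversarially. In Theorem 1(ii) the iterates do converge in total variation, so the failure is specific to the log score.

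## A Proofs

- **Upper bounds.** A.1 proves Proposition 1. A.2 proves Theorem 2. A.3 derives Theorem 1(i) and the upper bound in Theorem 3.
- **Lower bounds.** A.4 defines a discrete system, and A.5 analyzes one stage of it. A.6 places it in the plane. A.7 completes Theorems 1 and 3.

Throughout, $\kappa(x,y)=x\log(x/y)-x+y$. It satisfies

$$\frac{(x-y)^2}{2\max(x,y)}\le\kappa(x,y)\le\frac{(x-y)^2}{y}. \tag{5}$$

### A.1 The composed class

Normalizing $e^\psi$ gives

$$D_*=D_0-\sup_\psi\{P\psi-\log Q_0e^\psi\},$$

with the supremum over finite sums of bounded task functions.

Let $\ell=\sum_i\ell_i$ be a finite sum of $P$-integrable task functions with values in $[-\infty,\infty)$ and $Q_0e^\ell=1$. Truncate each $\ell_i$ to $[-M',M]$. Let $M'\to\infty$ and then $M\to\infty$. Dominated and monotone convergence give

$$D_*\le D_0-P\ell. \tag{6}$$

Taking the $\ell_i$ to be the log-multipliers of the first $k$ locks gives $D_*\le D_k$.

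By the Donsker–Varadhan formula, $D_0$ is the supremum of $P\psi-\log Q_0e^\psi$ over bounded continuous $\psi$. Each such $\psi$ is a pointwise limit of uniformly bounded trigonometric polynomials. For a fixed polynomial, the functional is continuous in the frequencies. We may therefore move each $U$-frequency onto an available direction. Hence $D_*=0$ for dense directions. ∎

### A.2 The oracle inequality

The idea is to trim $Q_k$ until every task marginal lies below that of $P$.

Fix $k$. Put $Q=Q_k$, $\Sigma=\Sigma_k$ and $r_v=dP_v/dQ_v$. Define

$$\omega=\min\Big(1,\min_{v\in\mathcal A_k}r_v(\pi_v)\Big),\qquad\widetilde Q=\omega Q .$$

Since $d_v(Q)=Q_v\kappa(r_v,1)$, inequality (5) gives

$$Q(1-\omega)^2\le\sum_{v\in\mathcal A_k}Q_v(1-r_v)_+^2\le2\Sigma. \tag{7}$$

Fix $v\in\mathcal A_k$ and let $\bar\omega=\mathbb E_Q[\omega\mid\pi_v]\le\min(1,r_v)$. Then $\widetilde Q_v=t_vP_v$ with $t_v=\bar\omega/r_v\in[0,1]$. Checking the cases $r_v\le1$ and $r_v>1$ gives, on $\{r_v>0\}$,

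$$\sqrt{r_v}\,(1-t_v)\le(1-\bar\omega)+(r_v-1)_+/\sqrt{r_v}.$$

Take $L^2(Q_v)$ norms. Jensen's inequality with (7) bounds the first term, and (5) bounds the second. Thus

$$\|1-t_v\|_{L^2(P_v)}\le2\sqrt{2\Sigma}. \tag{8}$$

Let $\ell_i$ be the log-multiplier of step $i<k$. Then $P\ell_i=\delta_i$ and $Pe^{-\ell_i}\le1$, so

$$\delta_i\ge P(\ell_i+e^{-\ell_i}-1)\ge\tfrac12P(\ell_i^-)^2 .$$

In particular $\ell_i$ is integrable under $P$. The sets are nested, so $v_i\in\mathcal A_k$, and $\ell_i$ is also integrable under $\widetilde Q$. By (8) and Cauchy–Schwarz,

$$\widetilde Q\ell_i\le\delta_i+P\big[(1-t_{v_i})\ell_i^-\big]\le\delta_i+4\sqrt{\Sigma\delta_i}.$$

Inequality (8) also gives $P\psi\le\widetilde Q\psi+2\sqrt{2\Sigma}\,B$.

Let $\ell=\sum_{i<k}\ell_i$, so that $Q=e^\ell Q_0$. Using $\widetilde Q\le Q$, $Q_0e^\psi=1$ and (7),

$$\widetilde Q(\psi-\ell)\le\widetilde Q(e^{\psi-\ell}-1)\le1-Q\omega\le\sqrt{2\Sigma}.$$

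The left side of (4) equals $P\psi-\sum_{i<k}\delta_i$. Adding the last three bounds proves (4). ∎

### A.3 Convergence and the halving time

Write $\Lambda_k=1+B+\sum_{i<k}\sqrt{\delta_i}$.

*Proof of Theorem 1(i).* A greedy run has $\Sigma_k/m_k\le\delta_k$. For uniform selection, $\Sigma_k/m_k$ is at most the conditional expectation of $\delta_k$. Since $\sum\delta_k\le D_0$, in both cases $\sum_k\Sigma_k/m_k<\infty$ almost surely. Hardy's inequality gives $\sum_{k\ge1}(\Lambda_k/k)^2<\infty$.

Suppose $\lim D_k>D_*$. Then for some composed correction, the left side of (4) is at least some $\eta>0$ for all $k$. For large $k$ its tasks lie in $\mathcal A_k$, and

$$\frac{\eta}{4k\sqrt{m_k}}\le\sqrt{\frac{\Sigma_k}{m_k}}\cdot\frac{\Lambda_k}{k}.$$

The right side is summable by Cauchy–Schwarz. This contradicts (2). ∎

*Upper bound in Theorem 3.* Put $\eta=D_0/2$. For $k<N$, inequality (4) gives $\sqrt{\delta_k}\ge\eta/(4\sqrt m\Lambda_k)$. Hence

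$$\Lambda_{k+1}^2\ge\Lambda_k^2+\frac{\eta}{2\sqrt m},\qquad \delta_k\ge\frac{\eta}{4\sqrt m}\log\frac{\Lambda_{k+1}}{\Lambda_k}.$$

The first $N-1$ gains sum to at most $\eta$. The second inequality therefore gives $\Lambda_{N-1}\le(1+B)e^{4\sqrt m}$. The first gives $N-1\le2\sqrt m\,\Lambda_{N-1}^2/\eta$. ∎

### A.4 A discrete system

We use finite measures of equal total mass on a countable set. Normalizing them changes no multiplier and no greedy choice. A task is a partition, and $d_v(Q)=\sum_C\kappa(P(C),Q(C))$ over its cells. A point $x$ is *exact* if $Q(x)=P(x)$.

**Parameters.** Let $\theta=10^{-4}$, and let $K$ be an absolute constant fixed in A.5. Take $p_0>0$ and nondecreasing integers $n_0,n_1,\dots$. For $s\ge0$ put

$$\epsilon_s=Kn_s^{-1/2},\qquad p_{s+1}=\tfrac12e^{-\epsilon_s}p_s,\qquad w_{s+1}=\theta\epsilon_s^2p_s^2,\qquad r_s=p_s^{3/4}.$$

We assume that $n_0$ is large and that

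$$n_{s+1}\le\min\big(p_s^{-1/8},\,n_s^{7/4}\big)\quad\text{for all }s\ge0. \tag{9}$$

**Core points.** Stage $s\ge1$ has the following points, with $h\in\{1,2\}$.

| Name | Points | $P$-mass of each |
|---|---|---|
| hole | $A_s$ | $p_s$ |
| carriers | $a_s^h$ | $p_s^2$ |
| covers | $b_{s,j}^h$, $1\le j\le n_s$ | $w_s$ |

Define the *lines*

$$S_s=\{A_s,a_s^1,a_s^2\},\qquad T_s^h=\{a_{s-1}^h,A_s,b_{s,1}^h,\dots,b_{s,n_s}^h\},$$

omitting $a_0^h$.

**Tasks.** Each task has some designated *open* cells.

- $\mathsf T^h$ has the lines $T_s^h$ for all $s$.
- $\mathsf S_s$ has the line $S_s$ and the singleton of each core point of an earlier stage.
- $\mathsf R_{i,j}$, for $i\in\{0,1\}$, has the singletons $\{b_{s,j}^h\}$ with $s\equiv i\pmod 2$ and $n_s\ge j$.
- $\mathsf G_1,\mathsf G_2,\mathsf G_3$ have none.

Let $\mathcal V_s$ consist of the three $\mathsf G$ tasks, the two $\mathsf T$ tasks, $\mathsf S_1,\dots,\mathsf S_s$, and all $\mathsf R_{i,j}$ with $j\le n_{s+1}$. Thus $|\mathcal V_s|=5+s+2n_{s+1}$.

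Suppose a core point $x$ of stage $s$ lies in no open cell of a task $v\in\mathcal V_{s+2}$. We then add a private *shield* $x^v$ of $P$-mass $r_s$, and make $\{x,x^v\}$ a cell of $v$. In A.6 each shield $x^{\mathsf G_3}$ also receives two *companions*, one in its $\mathsf G_1$-cell and one in its $\mathsf G_2$-cell. Their masses play no role in A.5. All remaining cells are singletons. Shields and companions belong to the stage of their core point.

**Ready states.** Let $C_0$ be an absolute constant fixed in A.5. A measure $Q$ is *ready for stage $s$ with depth $L$* if:

- (R1) The core points of all other stages are exact.
- (R2) $Q(A_s)=p_se^{-L}$, $\;p_s^2\le Q(a_s^h)\le p_s$, and $|\log(Q(b_{s,j}^h)/w_s)|\le C_0$.
- (R3) Some task has discrepancy zero, and every inexact non-core point is one of its shields.

### A.5 One stage

In stage $s$, call $\mathsf S_s,\mathsf T^1,\mathsf T^2$ the *pump* tasks. Call $\mathsf R_{i,j}$ with $i\equiv s+1$ and $j\le n_{s+1}$ the *release* tasks.

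**Lemma 1.** *There are absolute constants $C_0,K,C_1$ such that the following holds when $n_0$ is large enough. Let $Q$ be ready for stage $s$ with $3/4\le p_sL\le5/4$. Run the greedy rule on $\mathcal V_s$ until every release task has been used. This takes finitely many steps, and at least $1/(2p_s)$. One further greedy step on $\mathcal V_{s+1}$ gives a state ready for stage $s+1$, with depth $L'$ satisfying*

$$|p_{s+1}L'-p_sL|\le C_1\epsilon_s .$$

*Proof.* Write $p=p_s$, $\epsilon=\epsilon_s$ and $\eta=\epsilon^2p$. Constants in $O(\cdot)$ do not depend on $C_0$ or $K$. We fix $C_0$ in Step 5, and then choose $K\ge1$ with

$$6e^{2C_0}/K^2\le\theta/4. \tag{10}$$

Finally $n_0$ is taken large. The notation $o(\cdot)$ refers to this last limit and is uniform in $s$. By (9), $\epsilon^2\ge p^{1/8}$.

We prove by induction over the steps:

> (H) Each step so far used a pump or release task and had gain at least $\theta\eta$. No release task was used twice.

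Steps 1–3 derive consequences of (H). Steps 4–5 extend (H) to the next step.

*Step 1: shields have little effect.* Every inexact core point lies on one of the five lines $S_s,T_s^h,T_{s+1}^h$. Condition (R3) persists, because a pump or release step makes every non-core point exact except its own shields. A task with positive gain therefore has exact shields when it is used. It changes the mass $y$ of a shielded point $x$, whose shield has mass $r$, to

$$y\,\frac{P(x)+r}{y+r}. \tag{11}$$

This value lies between $y$ and $P(x)$.

Each of the five lines has $P$-mass at most $2p$. So each hole or carrier on them has mass at most $2p$. The covers on one line have total mass at most $3p$, since between locks of that line each moves toward its $P$-mass.

Consequently every shielded multiplier is $1+O(p^{1/4})$. By (5), the non-open cells contribute $O(p^{5/4})=o(\eta)$ to the discrepancy of each task in $\mathcal V_{s+1}$.

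The map (11) is increasing, and its multiplier is decreasing in $y$. So the ratio of the largest to the smallest cover on $T_s^h$ never increases. It stays at most $e^{2C_0}$.

*Step 2: a potential.* Let $W^h$ and $W_+^h$ be the sets of covers on $T_s^h$ and $T_{s+1}^h$. Treat each as a single block, and treat each other point of the five lines as its own block. Define masses $Q'$ on the blocks by

$$Q'(A_{s+1})=Q'(W_+^h)=0,\qquad Q'(a_{s-1}^h)=P(a_{s-1}^h),$$

and by requiring that $Q'$ and $P$ give the same total to each of the five lines. This gives

$$Q'(a_s^h)\sim p/2,\qquad Q'(A_s)\sim\epsilon p,\qquad Q'(W^h)\sim p .$$

Let $\Psi=\sum_X\kappa(Q'(X),Q(X))$, summed over blocks. By (R1) and (R2), initially $\Psi\le(1+o(1))\epsilon pL+o(\epsilon)\le2\epsilon$.

Locking a union of blocks $C$ with $Q'(C)=P(C)$ lowers $\Psi$ by exactly $\kappa(P(C),Q(C))$. Shielded multipliers change $\Psi$ by $O(p^{5/4})$. So a pump step lowers $\Psi$ by at least half its gain. All release steps together raise it by $O(n_{s+1}p^{5/4})=o(\epsilon p)$.

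Thus $\Psi\le3\epsilon$, the pump gains sum to at most $6\epsilon$, and the number of steps is $O(1/(\epsilon p))$. The accumulated shielded log-multiplier of any point is $O(p^{-3/4}/\epsilon)=o(\epsilon/p)$.

Let $\alpha,\gamma_h,\beta_h$ be the accumulated log-multipliers of $S_s,T_s^h,T_{s+1}^h$. The bound $\Psi\le3\epsilon$ and Step 1 imply that, at all times,

$$|\log Q(a_s^h)|+|\log Q(W^h)|=O(\epsilon/p). \tag{12}$$

Hence $\alpha+\beta_h$ and $\gamma_h$ are $O(\epsilon/p)$. Apart from shielded steps, the hole $A_s$ receives $\alpha+\gamma_1+\gamma_2$. Therefore

$$\beta_h=-\alpha+O(\epsilon/p)=-L+\log\frac{p}{Q(A_s)}+O(\epsilon/p). \tag{13}$$

*Step 3: no other task is chosen with gain at least $\theta\eta$.* The $\mathsf G$ tasks and the $\mathsf S_t$ with $t\le s-2$ have no inexact point in an open cell. Their discrepancies are $o(\eta)$.

An $\mathsf R$ task of parity $s$ sees at most two inexact covers. Each has mass $y\le3e^{2C_0}p/n_s$. By (12) and the ratio bound, $\log(w_s/y)\le O(\epsilon/p)$. Condition (9) gives $\epsilon_{s-1}^2=o(\epsilon)$, so $w_s\epsilon/p=o(\eta)$. By (10), the discrepancy is at most $\theta\eta/4+o(\eta)$.

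For $\mathsf S_{s-1}$, put $y=Q(S_{s-1})-P(S_{s-1})$. Only its two carriers can be inexact, so $-O(p^2)\le y\le4p$. Since $P(S_{s-1})\ge2p$ and $\log(1+u)\ge u/2$ on $[0,2]$, its discrepancy is at most $y_+/2+o(\eta)$. The task $\mathsf S_s$ isolates these carriers and has discrepancy at least $y_+-o(\eta)$. So $\mathsf S_{s-1}$ is beaten whenever its discrepancy reaches $\theta\eta$.

*Step 4: up to the first release.* An unreleased cover on $T_{s+1}^h$ has mass

$$w_{s+1}\exp\big(\beta_h+o(\epsilon/p)\big). \tag{14}$$

Before any release, these masses are equal along each line, so each is at most $3p/n_{s+1}$. Since $Q(A_s)\le2p$, equations (10), (13) and (14) bound each release discrepancy by

$$2w_{s+1}\big(L+O(\epsilon/p)\big)+6p/n_{s+1}+o(\eta)\le3\theta\eta .$$

Suppose now that every pump discrepancy is at most $3\theta\eta$. Each of the five lines has $Q$-mass at most $7p$. By (5), its $Q$-mass and $P$-mass differ by at most $\epsilon p/10$. Therefore

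$$Q(A_s)\ge Q(S_s)-Q(T_{s+1}^1)-Q(T_{s+1}^2)\ge\epsilon p/2 .$$

Equation (13) becomes

$$\beta_h=-L+O(\epsilon/p). \tag{15}$$

Whenever (15) holds, each unused release task has discrepancy at least $2\theta\eta(pL-o(1))>\theta\eta$.

So, in either case, the largest discrepancy is at least $\theta\eta$. By Step 3, (H) extends. The number of steps is bounded, so a release occurs. Just before it, every pump discrepancy is at most $3\theta\eta$, and (15) holds.

At that moment $A_{s+1}$ and $W_+^h$ have mass at most $e^{-1/(2p)}$. The discrepancy of $\mathsf S_s$ shows that each $a_{s-1}^h$ has mass $O(\eta)$ and contributes $O(\eta)$ to $\Psi$. The five line totals then give

$$Q(a_s^h)=Q'(a_s^h)+O(\epsilon p),\qquad \epsilon p/2\le Q(A_s)\le2\epsilon p,\qquad Q(W^h)=Q'(W^h)+O(\epsilon p).$$

Hence $\Psi=O(\epsilon p)$.

*Step 5: the remaining releases.* By Step 2, all later pump gains sum to $O(\epsilon p)$. Each line has $P$-mass at least $p/3$. By (5) and (H), a pump step of gain $\delta$ changes $\beta_h$ by

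$$O\big(\sqrt{\delta/p}\big)=O\big(\delta/(\epsilon p)\big).$$

The total variation of $\beta_h$ after the first release is therefore bounded by an absolute constant. This is our $C_0$.

So (15) persists, and unused release tasks keep discrepancy above $\theta\eta$. A released cover is reset to $w_{s+1}$, and shielded steps move it toward that value. It therefore stays within a factor $e^{C_0}$ of $w_{s+1}$. A used release task thus has discrepancy $o(\eta)$. Hence (H) extends until every release task has been used, which takes finitely many steps.

*Step 6: duration and handover.* A step of $\mathsf S_s$ with gain $\delta$ adds at most $1+\delta/p$ to $\alpha$. By (13) and (15), $\alpha=L+O(\epsilon/p)$. The stage has therefore lasted at least $L-O(\epsilon/p)\ge1/(2p)$ steps.

Now admit $\mathcal V_{s+1}$. Each pump discrepancy is at most $\Psi+o(\eta)=O(\epsilon p)$. Steps 3 and 5 give the same bound for the rest of $\mathcal V_s$. The new $\mathsf R$ tasks have exact open cells. The line $S_{s+1}$ has $Q$-mass at most $3p_{s+1}^2$, so $\mathsf S_{s+1}$ has discrepancy above $p$ and is chosen.

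This step makes all core points of stages at most $s$ exact. It raises each $a_{s+1}^h$ to $(1+o(1))p_{s+1}/2$, and adds $O(\log(1/p))$ to $\log Q(A_{s+1})$. The new state is ready, with

$$L'=-\beta_1-\beta_2+O(\epsilon/p)=2L+O(\epsilon/p).$$

Multiplying by $p_{s+1}=e^{-\epsilon}p/2$ completes the proof. ∎

Suppose the initial state is ready for stage 1 with depth $1/p_1$, and $C_1\sum_{s<J}\epsilon_s\le1/4$. By induction, the run reaches a state ready for stage $J$ with $p_JL\ge3/4$. Up to that time, monotonicity gives

$$\sum_x\kappa(P(x),Q(x))\ge\kappa(p_J,p_Je^{-L})\ge3/4-p_J. \tag{16}$$

### A.6 Linear tasks and a Gaussian start

Assume here that $n_s$ is bounded by a polynomial in $s$.

**Directions.** Give each task an integer vector $u_v$, and let $\pi_v(z)=\det(u_v,z)$.

- For $\mathsf G_1,\mathsf G_2,\mathsf G_3$ use $(0,-1)$, $(1,0)$, $(1,-1)$. These give $z_1$, $z_2$, $z_1+z_2$.
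- For $\mathsf T^1,\mathsf T^2$ use $(1,2)$ and $(2,1)$.
- For the other tasks, in order of admission, use $(1,2)+\lambda(2,1)$ with $\lambda=2,3,\dots$.

No two of these vectors are parallel.

**Lemma 2.** *The points have positions $z(x)\in\mathbb Z^2$, of size polynomial in their stage, such that:*

*(a) Points in one cell of $v$ have the same value of $\pi_v$.*

*(b) Suppose $x,y$ lie in different cells of $v\in\mathcal V_{s+2}$, where $s$ is the larger of their stages. Then $|\pi_v(z(x)-z(y))|\ge\|u_v\|_1$.*

*(c) If $z_1(x)+z_2(y)=z_1(y')+z_2(y')$ for points $x,y,y'$, then $(z_1(x),z_2(y))$ is the position of a point.*

*Proof.* Put $A_1$ at the origin. In round $s$, place the covers of stage $s$, then $a_s^1$, then $A_{s+1}$ and $a_s^2$ together, and then the shields and companions of stage $s$.

A single move joins a new point to the $v$-cell of an already placed *anchor*. Put it at the anchor's position plus $\tau u_v$, for an integer $\tau$. The double move has anchor $a_s^1$ and sets

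$$z(A_{s+1})=z(a_s^1)+\tau(1,2),\qquad z(a_s^2)=z(a_s^1)+\tau u_{\mathsf S_s}.$$

Their difference is parallel to $(2,1)$. So (a) holds for every choice of the integers $\tau$.

Each new instance of (b) or (c) concerns an affine function of $\tau$ with integer slope. If the slope is nonzero, we exclude the values of $\tau$ that violate (b) or make the equation in (c) true. Only polynomially many values are excluded, so a polynomially bounded $\tau$ remains. It remains to treat slope zero.

In (b), slope zero means that one point is new and shares its $v$-cell with its anchor. The condition is then the one already imposed for the anchor.

In (c), the conclusion is automatic if two of $x,y,y'$ coincide. Assume they are distinct. In a single move exactly one of them is new. Slope zero then means that it can be replaced by its anchor without changing the equation, and the earlier instance applies.

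In the double move the velocities are $(0,0)$, $(1,2)$ and $(1+2\lambda,2+\lambda)$, with $\lambda\ge2$. They increase in both coordinates. If $y'$ has an extreme velocity, the slope is a sum of two terms of one sign. If it has the middle velocity, the slope lies in $\{-1,0,2\lambda\}+\{-2,0,\lambda\}$. In both cases it vanishes only when all three velocities agree. That is impossible for three distinct points of which one is new. ∎

**Companion masses.** Let $x$ be a core point of stage $s$. Put $y_x=P(x)$, except that $y_{A_1}=p_1e^{-1/p_1}$. Define $\rho_x$ by

$$\frac{(P(x)+r_s)^2}{\rho_x^2}=\frac{y_x}{P(x)+r_s-y_x}. \tag{17}$$

Then $\rho_x>r_s$. Give both companions of $x^{\mathsf G_3}$ the mass $\rho_x-r_s$. By (9), $P(x)\ge\theta p_s^{17/8}$, so $\rho_x=O(p_s^{1/16})$ for $x\ne A_1$. Masses thus decay geometrically in $s$, while the number of points and their positions grow polynomially.

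**The density.** Let $\zeta$ be a smooth density supported in $[-1/10,1/10]$. Represent a point $x$ by the bump $\zeta\otimes\zeta$ centered at $z(x)$. Let $f$ be the normalized $P$-weighted sum of these disjoint bumps. It is a Schwartz function, so $\mathrm{KL}(f\|g)<\infty$.

**The first three locks.** Start from $g$. Locking $\mathsf G_1$ and then $\mathsf G_2$ produces the product of the two coordinate marginals of $f$. This is a sum of bumps on the grid of all $(z_1(x),z_2(y))$.

Now lock $\mathsf G_3$. Every grid bump on a diagonal containing no point is deleted. By (c), all surviving bumps belong to points. Singleton cells become exact. In a cell $\{x,x^{\mathsf G_3}\}$, the two masses have ratio $(P(x)+r_s)^2:\rho_x^2$. By (17), $x$ receives mass $y_x$, in unnormalized units. The result is ready for stage 1 with depth $1/p_1$.

**The form of the target.** This third iterate has the form (3). It differs from $f$ by positive constant factors on the bumps of $A_1$ and $A_1^{\mathsf G_3}$. On the support of $f$, the indicator of $A_1$ is that of its $\mathsf G_1$-cell minus that of the $\mathsf G_2$-cell $\{A_1^{\mathsf G_1}\}$. The indicator of $A_1^{\mathsf G_3}$ is that of its $\mathsf G_3$-cell minus that of $A_1$. So $f$ has the form (3), with $f$-integrable $\log h_i$. By (6), $D_*=0$ as soon as the three $\mathsf G$ tasks are available.

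**Later locks.** By (a), the bumps in one cell have identical projections. Consider a task first admitted in $\mathcal V_t$. By (b), projections of bumps in different cells are disjoint, unless both have stage at most $t-3$. Such points are singletons of the task. By Step 1 of Lemma 1 they are exact whenever the task is available, so the multiplier on their projections is one.

Hence every discrepancy and every lock in the plane equals its discrete counterpart, up to the common normalization.

### A.7 Completing the lower bounds

*Proof of Theorem 1(ii).* If (2) fails, Cauchy condensation gives $\sum_jm_{2^j}^{-1/2}<\infty$. The terms are monotone, so $m_{2^j}/j^2\to\infty$. For a large integer $t$, set

$$p_0=2^{-t-2},\qquad n_s=\min\big((s+t)^3,\ \lfloor m_{2^{s+t-1}}/3\rfloor\big).$$

Then $(s+t)^2\le n_s\le(s+t)^3$. For $t$ large, (9) holds, $C_1\sum_s\epsilon_s\le1/4$, and $|\mathcal V_s|\le m_{2^{s+t}}$.

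Admit only $\mathsf G_1$ until step $2^{t+1}$. Repeating its lock changes nothing. Then admit $\mathsf G_2$, and one step later $\mathsf G_3$. Each is the only task with positive discrepancy when admitted. Next admit $\mathcal V_1$, and admit each later $\mathcal V_s$ at the moment specified in Lemma 1. These times are determined once the tie-breaking rule is fixed.

For $s\ge2$, the set $\mathcal V_s$ is admitted after at least $1/(2p_{s-1})\ge2^{s+t}$ steps. Hence $|\mathcal A_k|\le m_k$ throughout. By A.6 and (16), $D_k$ stays above a positive constant, while $D_*=0$. ∎

*Lower bound in Theorem 3.* Take $n_s\equiv n=\lfloor m/3\rfloor$ and $p_0=n^{-8}$, so (9) holds. Omit the companions. The total mass is $O(n^{-4})$.

Let $Q_0$ equal $P$, except that $Q_0(A_1)=p_1e^{-1/p_1}$ and the missing mass is added to $A_1^{\mathsf G_3}$. This state is ready for stage 1. Its unnormalized divergence is $1+o(1)$, so $D_0\ge1$ after normalization. The indicator identities in A.6 express $\log(P/Q_0)$ through the $\mathsf G$ tasks, with $B\le2/p_1+3\le m^8$.

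Let $J=\lfloor c'\sqrt n\rfloor$ with $c'=\min(1,1/(4C_1K))$. Start with $\mathcal A_0=\mathcal V_1$, and admit sets as in Lemma 1 up to $\mathcal V_J$. This set has at most $m$ members for large $m$. By (16), the error has not halved when stage $J$ begins. By then at least $1/(2p_{J-1})\ge2^J$ steps have elapsed. ∎
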